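# How Much of a Mode Survives Classifier-Free Guidance? A Sharp Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifier-Free Guidance (CFG) drains probability from the weaker modes of a conditional distribution. Jin, Shi and Gu showed that the weaker of two equal-norm modes nevertheless keeps a basin of attraction. We ask how much probability a mode must keep when the number and positions of its competitors are chosen adversarially. In their model, with well-separated means of equal norm, we prove that a mode of weight $p$ is generated at guidance weight $\omega$ with probability at least
$$\Phi\big(\sqrt\omega\,\Phi^{-1}(p)\big),$$
where $\Phi$ is the normal distribution function. This holds for all modes with at most one exception, and without exception for $p\le0.158$. Two-component mixtures attain the bound. We also determine the largest probability that any mode can lose. For components of unit variance, analogous bounds hold at every separation. Since the basins need not be convex, the proof requires a new dilation inequality for Lipschitz images of Gaussian space, which we derive from Gromov's waist inequality.

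## 1 Introduction

CFG (Ho & Salimans, 2021) improves conditional samples at a cost in diversity. Jin et al. (2026) study this cost for a standard Gaussian unconditional law and a Gaussian mixture conditional law. For two modes of equal norm they identify two opposing effects. The weaker mode has a region of attraction that does not depend on the guidance weight, but early guidance steers trajectories away from that region. Their analysis does not say how much probability remains.

Later work describes the guided density through the sampling flow itself (Jiang & Ma, 2026; Pfrommer et al., 2026). In more than one dimension, these descriptions generally yield mode probabilities only after a nonlinear ODE has been solved. Even without guidance, the basins of this ODE can be curved and non-convex (Pierret et al., 2026). One might therefore expect many well-placed competitors to suppress a mode far more than one competitor can. Appendix A discusses these works further.

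We show that, for a weak mode, they cannot. The most damaging arrangement puts all competing mass at a single point.

**Contributions.** (i) We prove a sharp lower bound on guided mode probabilities that involves neither the dimension, the number of modes, nor the angles between them. (ii) We show that each basin, with its Gaussian measure, is a 1-Lipschitz image of Gaussian space. (iii) We prove that such an image, if it omits the origin, places at least as much Gaussian mass in every centered ball as a half-space of the same measure.

## 2 Preliminary

### 2.1 Diffusion Model

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, with density $\varphi_d$, and let $Z\sim\gamma$. We take $d\ge2$, adding a dummy coordinate if necessary. The forward process is $x_t=(1-t)x_0+tZ$. The probability flow ODE
$$\frac{dx_t}{dt}=-\frac{x_t}{1-t}-\frac{t}{1-t}\nabla\log p_t(x_t)$$
is run from a *seed* $x_1\sim\gamma$ to an output $x_0$.

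### 2.2 Classifier-Free Guidance

Given a condition $c$, CFG uses the score
$$(1-\omega(t))\nabla\log p_t(x)+\omega(t)\nabla\log p_t(x\mid c).$$
We allow any continuous schedule $\omega(t)\ge1$ and write $\omega=\omega(1)$ for its value at the start of sampling. For $\omega>1$ define
$$\Psi_\omega(p)=\Phi\big(\sqrt\omega\,\Phi^{-1}(p)\big),\qquad h_\omega=\sqrt{\frac{\log\omega}{\omega-1}},\qquad p_\omega=\Phi(-h_\omega),\qquad \delta_\omega=p_\omega-\Psi_\omega(p_\omega).$$
Since $h_\omega<1$, we have $p_\omega>\Phi(-1)>0.158$. Also $p_\omega\to1/2$ as $\omega\to\infty$.

The density of $\mathcal N(0,I/\omega)$ with respect to $\gamma$ is
$$r_\omega(y)=\omega^{d/2}e^{-(\omega-1)|y|^2/2}.$$
Thus $\gamma(\sqrt\omega B)=\int_Br_\omega\,d\gamma$. For a half-space of measure $p$, this equals $\Psi_\omega(p)$.

## 3 Survival of Modes under Classifier-Free Guidance

We use the model of Jin et al. (2026), with an explicit scale for the means.

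**Assumption 3.1.**

**(A1) Unconditional Distribution.** $p_0=\mathcal N(0,I)$.

**(A2) Conditional Distribution.** $p_0(\cdot\mid c)=\sum_{j=1}^K\pi_j\,\mathcal N(Ru_j,\sigma^2I)$. Here $K\ge2$, all $\pi_j>0$, the $u_j$ are distinct, $R>0$, and $0<\sigma\le1$.

Let $Q_k^R$ be the probability that the guided output is closer to $Ru_k$ than to every other mean, and put
$$Q_k=\liminf_{R\to\infty}Q_k^R.$$
Only the projection onto the span of the means matters, so this limit also covers the usual high-dimensional scaling $R\asymp\sqrt d$.

Mode $k$ is *outer* if $|u_k|=\max_j|u_j|$. When the norms are equal, as in the persistence theorem of Jin et al., every mode is outer. Mode $k$ *captures the zero seed* if the trajectory from $x_1=0$ ends strictly closest to $Ru_k$ for all large $R$. At most one mode does so.

### 3.1 The Floor: Two Modes Are the Worst Case

**Theorem 3.2 (Sharp floor).** *Let $\omega>1$ and let $k$ be an outer mode.*

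*(a) If $k$ does not capture the zero seed, or if $\pi_k\le p_\omega$, then*
$$Q_k\ \ge\ \Phi\big(\sqrt\omega\,\Phi^{-1}(\pi_k)\big).$$

*(b) In every case, $Q_k\ge\pi_k-\delta_\omega$.*

*(c) Suppose all $u_j$ are unit vectors. If $K=2$, then $Q_k=\Psi_\omega(\pi_k)$. For any $K$ and any weights, $Q_k\to\Psi_\omega(\pi_k)$ as the vectors $u_j$, $j\ne k$, approach a common point other than $u_k$.*

**Interpretation.** For any weight vector with $\pi_k\le p_\omega$, the infimum of $Q_k$ over all arrangements of the means on a sphere, in all dimensions, is exactly $\Psi_\omega(\pi_k)$. The largest probability that an outer mode can lose is exactly $\delta_\omega$, attained at $K=2$ and $\pi_k=p_\omega$.

The theorem also limits the speed of mode collapse. With equal norms, if mode $k$ captures the zero seed, the other modes together retain at least $\sum_{j\ne k}\Psi_\omega(\pi_j)$.

For components of unit variance, no limit is needed. Components may then overlap, so we measure a mode's share by its posterior probability.

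**Theorem 3.3 (Any separation).** *Let $\sigma=1$, let the guidance weight be a constant $\omega>1$, and let $k$ be outer. Let $w_k(x)$ be the posterior probability of component $k$ under $p_0(\cdot\mid c)$. For every $R>0$, the guided output satisfies*
$$\mathbb E\,w_k(x_0)\ge\pi_k-\delta_\omega,\qquad\text{and}\qquad \mathbb E\,w_k(x_0)\ge\Psi_\omega(\pi_k)\ \text{ if }\pi_k\le p_\omega .$$

### 3.2 The Basins: Contractions of Gaussian Space

Modes are selected while $1-t$ is of order $1/R$. To describe this window from the viewpoint of mode $k$, set
$$\Delta_j=u_j-u_k,\qquad n_j=|u_k|^2-|u_j|^2,\qquad \kappa_j=(1-1/\omega)\,n_j.$$
After rescaling, the sampler follows
$$\frac{d\xi}{ds}=V(s,\xi):=\sum_jw_j(s,\xi)\Delta_j,\qquad w_j\propto\pi_j\exp\Big(s\,\xi\cdot\Delta_j-\frac{s^2}{2}\big(|\Delta_j|^2+\kappa_j\big)\Big),\tag{1}$$
where $\sum_jw_j=1$ and $\xi(0)=x_1/\sqrt\omega$. Let $T_s$ be the flow of (1) from time $0$. The *basin* of mode $k$ is
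$$B_k=\{y:\ \sup_{s\ge0}|T_sy|<\infty\}.$$

**Proposition 3.4 (Structure of a basin).** *Suppose that $k$ is outer or that $\omega=1$. Then $B_k$ is open, and there is a 1-Lipschitz bijection $G:\mathbb R^d\to B_k$ with $\pi_k\,G_\#\gamma\le\gamma$.*

**Proposition 3.5 (From basins to probabilities).** *Let $k$ be outer. Every seed in $\sqrt\omega B_k$ ends strictly closest to $Ru_k$ for all large $R$. Hence $Q_k\ge\gamma(\sqrt\omega B_k)$. If all norms are equal, then the basins do not depend on $\omega$, and*
$$\gamma(B_k)=\pi_k,\qquad \lim_{R\to\infty}Q_k^R=\gamma(\sqrt\omega B_k).$$

**Interpretation.** With equal norms, guidance selects modes as the unguided sampler would from seeds of variance $1/\omega$. For $\sigma=1$ and constant guidance, this scaling is due to Pfrommer et al. (2026). Proposition 3.5 extends it, in the limit, to $\sigma<1$ and to schedules. Only the initial weight matters, so a schedule with $\omega(1)=1$ preserves all mode weights in this limit. This is a statement about the ODE, and a coarse solver may not resolve the selection window.

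### 3.3 The Comparison: Half-spaces Lose the Most

**Theorem 3.6 (Dilation inequality for Lipschitz images).** *Let $G:\mathbb R^d\to\mathbb R^d$ be injective and 1-Lipschitz. Let $0<p<1$, and suppose that $m:=p\,G_\#\gamma$ satisfies $m\le\gamma$. Let $H$ be a half-space with $\gamma(H)=p$, and let $\omega>1$.*

*(a) If $0\notin G(\mathbb R^d)$, then*
$$\int r\,dm\ \ge\ \int_Hr\,d\gamma$$
*for every bounded nonincreasing function $r$ of $|y|$. In particular, $\int r_\omega\,dm\ge\Psi_\omega(p)$.*

*(b) Whether or not $0\in G(\mathbb R^d)$, we have $\int r_\omega\,dm\ge p-\delta_\omega$. If $p\le p_\omega$, we have $\int r_\omega\,dm\ge\Psi_\omega(p)$.*

*In either part, equality with $\Psi_\omega(p)$ forces $m$ to be the restriction of $\gamma$ to a half-space.*

**Interpretation.** Take $r$ to be the indicator of a ball. With equal norms, part (a) says that a random seed from a basin missing the origin has stochastically smaller norm than a random seed from a half-space of equal measure. Guidance favors seeds of small norm, so the half-space suffers most. Within the range of Theorem 3.2(a), a basin attains the floor only if it is a half-space up to a null set.

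### 3.4 Summary and Scope

One case remains open. If a mode captures the zero seed and has weight above $p_\omega$, we prove only $Q_k\ge\pi_k-\delta_\omega$. We expect $Q_k\ge\Psi_\omega(\pi_k)$ there too.

Some condition on the norms is necessary. Take $u_1=0.9e_1$, $u_2=e_1$, $\sigma=1$ and constant guidance $2$. Equation (2) below gives $x_0\cdot e_1\ge x_1\cdot e_1+1.8R$, so $Q_1=0$.

Weak modes need not decay at all. Take $u_1=e_2$ and $u_{2,3}=\pm e_1$, with $\pi_2=\pi_3$ and any $\pi_1>0$. For $k=1$ and $\xi(0)=0$, the point $\xi+se_2$ moves along the $e_2$-axis with speed $w_1\ge\pi_1$. Hence $1-w_1\le\pi_1^{-1}e^{-\pi_1s^2}$, and $0\in B_1$. Since $B_1$ is open, $Q_1\to1$ as $\omega\to\infty$.

## 4 Numerical Values

The table evaluates our formulas at the guidance weights used by Jin et al. Its second row is the heuristic that guidance raises weights to the power $\omega$, applied to the weights $(0.1,0.9)$.

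| | $\omega=3$ | $\omega=5$ | $\omega=7$ | $\omega=9$ |
|---|---|---|---|---|
| Floor $\Psi_\omega(0.1)$ | $1.3\cdot10^{-2}$ | $2.1\cdot10^{-3}$ | $3.5\cdot10^{-4}$ | $6.0\cdot10^{-5}$ |
| $0.1^\omega/(0.1^\omega+0.9^\omega)$ | $1.4\cdot10^{-3}$ | $1.7\cdot10^{-5}$ | $2.1\cdot10^{-7}$ | $2.6\cdot10^{-9}$ |
| Threshold $p_\omega$ | 0.23 | 0.26 | 0.28 | 0.30 |
| Largest loss $\delta_\omega$ | 0.13 | 0.18 | 0.22 | 0.24 |

By the Gaussian tail estimate, $\Psi_\omega(p)$ has order $p^\omega(\log(1/p))^{(\omega-1)/2}$ as $p\to0$. Even the worst arrangement therefore exceeds $p^\omega$ by an unbounded factor.

## 5 Conclusion

For well-separated modes of equal norm, the smallest probability that CFG can leave to a weak mode is an explicit function of its weight and the initial guidance weight. The proof uses two properties of the sampler: the backward flow contracts distances, and it carries the mode's Gaussian to a measure dominated by the standard Gaussian. The sharp bound for a heavy mode that captures the zero seed remains open.

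## Appendix A: Related Work

The closest work is Pfrommer et al. (2026). They treat means of equal radius and components with the unconditional covariance. They write the guided density as a rescaled mixture reweighted along the flow, and identify the zero seed as the center of collapse. They also solve a balanced two-component example through conservation of the distribution function. The case $K=2$ of Theorem 3.2(c) is a simple variant of that computation. Their general lower bound on the reweighting decays as a Gaussian in the distance to the zero-seed sample, so at other modes it vanishes as $R\to\infty$. Theorem 3.3 concerns the same model and is uniform in $R$.

Bradley & Nakkiran (2024) show that CFG does not sample the powered density, and Jiang & Ma (2026) express the correction as a path integral. The window $1-t\asymp1/R$ is the speciation time of Biroli et al. (2024), studied under guidance by Pavasovic et al. (2025).

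For $\omega=1$, equation (1) is flow matching to finitely many atoms in moving coordinates. Pierret et al. (2026) prove a late-time capture property for that flow, of which Step 3 in B.1 is a version. They show that its cells are open, simply connected and sometimes non-convex, and they construct the point that we call $G(0)$.

For convex sets, comparisons of Gaussian dilations with half-spaces go back to Landau & Shepp (1970) and Sudakov & Tsirelson (1974). A Gaussian conditioned on a convex set is a 1-Lipschitz image of $\gamma$ (Caffarelli, 2000). Theorem 3.6 uses this property in place of convexity. Obtaining a contraction from the sign of a Hessian along the flow is the method of Kim & Milman (2012). Transferring the waist inequality of Gromov (2003) through Lipschitz maps and spherical limits is also established technique (Klartag, 2017; Akopyan et al., 2016). To our knowledge, its use for a sharp dilation inequality is new.

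## Appendix B: Proofs of Theorems and Propositions

All computations use coordinates in which the unconditional flow is at rest.

**Lemma B.1.** *Put*
$$X=\frac{x_t}{\sqrt{t^2+(1-t)^2}},\qquad a=\frac{1-t}{\sqrt{t^2+(1-t)^2}},\qquad b=1-\sigma^2,\qquad v=1-ba^2,$$
*and let $\omega_a$ be the guidance weight at time $a\in[0,1]$. Then $X(0)=x_1$, $X(1)=x_0$, and*
$$\frac{dX}{da}=\frac{\omega_a}{v}\Big(R\sum_jw_ju_j-abX\Big),\qquad w_j\propto\pi_j\exp\Big(\frac{aR\,X\cdot u_j-a^2R^2|u_j|^2/2}{v}\Big).\tag{2}$$
*In the variables $s=\sqrt\omega Ra$ and $\xi=X/\sqrt\omega-su_k$, the vector field converges locally uniformly to that of (1) as $R\to\infty$. It equals that of (1) when $\sigma=1$ and the schedule is constant.*

*Proof.* In these coordinates, component $j$ has law $\mathcal N(aRu_j,vI)$. Its probability flow velocity is
$$Ru_j+\frac{v'}{2v}(X-aRu_j)=\frac{Ru_j-abX}{v}.$$
The conditional velocity is the posterior average of these, and the unconditional velocity is zero. The guidance coefficients sum to one, so guidance commutes with the change of coordinates. This gives (2).

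Since $u_k\cdot\Delta_j=-(|\Delta_j|^2+n_j)/2$, substitution yields
$$\log\frac{w_j/\pi_j}{w_k/\pi_k}=\frac1v\Big(s\,\xi\cdot\Delta_j-\frac{s^2}2\big(|\Delta_j|^2+\kappa_j\big)\Big),\qquad \frac{d\xi}{ds}=\frac{\omega_a}{\omega v}\Big(\sum_jw_ju_j-\frac{abX}{R}\Big)-u_k.$$
For bounded $s$ we have $a\to0$, $v\to1$ and $\omega_a\to\omega$. If $b=0$ and $\omega_a\equiv\omega$, these equations are exactly (1). ∎

### B.1 Proof of Proposition 3.4

**Proof Sketch.** The flow expands distances and carries a Gaussian mixture whose $k$-th component is at rest. The other components leave every bounded set, so the inverse flows converge.

*Proof.* Under either hypothesis, all $\kappa_j\ge0$.

*Step 1: contraction.* The field $V$ is smooth and bounded, so each $T_s$ is a diffeomorphism of $\mathbb R^d$. The Jacobian
$$D_\xi V=s\Big(\sum_jw_j\Delta_j\Delta_j^\top-VV^\top\Big)$$
is positive semidefinite. Distances between solutions are therefore nondecreasing, and $G_s:=T_s^{-1}$ is 1-Lipschitz.

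*Step 2: domination.* Put
$$\rho_{j,s}(\xi)=\pi_je^{-\kappa_js^2/2}\varphi_d(\xi-s\Delta_j),\qquad \rho_s=\sum_j\rho_{j,s}.$$
Then $\rho_0=\varphi_d$ and $w_j=\rho_{j,s}/\rho_s$, so
$$\partial_s\rho_s+\operatorname{div}(\rho_sV)=-s\sum_j\kappa_j\rho_{j,s}\le0.$$
Liouville's formula gives $\rho_s(T_sy)\det DT_s(y)\le\varphi_d(y)$. Multiply by $w_k(s,T_sy)$ and use $\rho_{k,s}=\pi_k\varphi_d$. The left side becomes the density of $\pi_k(G_s)_\#\gamma$. Hence
$$\pi_k\,(G_s)_\#\gamma\ \le\ w_k(s,T_s\,\cdot)\,\gamma\ \le\ \gamma.\tag{3}$$

*Step 3: trapping.* For $|\xi|\le M+1$,
$$|V(s,\xi)|\le\pi_k^{-1}\sum_{j\ne k}\pi_j|\Delta_j|\,e^{s(M+1)|\Delta_j|-s^2|\Delta_j|^2/2}.$$
Let $\varepsilon_M(s)$ be the integral of the right side over $[s,\infty)$. It tends to $0$, so we can choose $s_0$ with $\varepsilon_M(s_0)<1$.

Suppose a solution has norm at most $M$ at some time in $[s_0,\infty)$. A first-exit argument, applied forward and backward, shows that its norm stays below $M+1$ on all of $[s_0,\infty)$. Its length on $[s,\infty)$ is then at most $\varepsilon_M(s)$ for each $s\ge s_0$.

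It follows that bounded solutions converge. By continuous dependence up to time $s_0$, boundedness persists under small changes of the initial point and of the $\Delta_j$. In particular, $B_k$ is open.

*Step 4: the limit.* For $|\xi|\le M$ and $s'\ge s\ge s_0$, Step 3 gives
$$|T_sG_{s'}\xi-\xi|\le\varepsilon_M(s).\tag{4}$$
Applying $G_s$ gives $|G_{s'}\xi-G_s\xi|\le\varepsilon_M(s)$. So $G=\lim_{s\to\infty}G_s$ exists and is 1-Lipschitz.

Letting $s'\to\infty$ in (4) shows that $T_sG\xi\to\xi$. Hence $G$ is injective and takes values in $B_k$. Conversely, if $y\in B_k$ and $T_sy\to\xi$, then $|y-G_s\xi|\le|T_sy-\xi|\to0$, so $y=G\xi$. Finally, the inequality between the outer terms of (3) passes to the weak limit. ∎

### B.2 Proof of Proposition 3.5

**Proof Sketch.** A seed in the basin builds a margin over each competitor during the selection window. The rest of the flow cannot erase this margin.

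*Proof.* For $j\ne k$, define the margin
$$E_j=-X\cdot\Delta_j-\frac{aRn_j}2=\sqrt\omega\Big(-\xi\cdot\Delta_j+\frac s2\big(|\Delta_j|^2+\kappa_j\big)\Big).$$
In (2) we have $w_j/w_k=(\pi_j/\pi_k)e^{-aRE_j/v}$. At $a=1$,
$$|X-Ru_j|^2-|X-Ru_k|^2=2RE_j,$$
so it suffices to show that all margins end positive. With $W=\sum_iw_i\Delta_i$, differentiation gives
$$\frac{dE_j}{da}=\frac{\omega_a}{v}\Big(\frac R2|\Delta_j|^2-R\,W\cdot\Delta_j-abE_j\Big)+\frac{(\omega_a-1)Rn_j}{2}.\tag{5}$$
The last term is nonnegative because $k$ is outer.

Let $\ell=\min_{j\ne k}|\Delta_j|$, and choose $\tau>0$ with $\pi_k^{-1}e^{-\tau}\max_j|\Delta_j|\le\ell/4$. If $aR\ge\tau$ and all margins are at least $1$, then $|W|\le\ell/4$, since $v\le1$. If moreover $E_j=1$, the bracket in (5) is at least $R\ell^2/4-1$, which is positive for large $R$. So if all margins exceed $1$ at some $a\ge\tau/R$, they do so until $a=1$.

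Now let $x_1/\sqrt\omega\in B_k$. The solution of (1) is bounded, so at some fixed $s\ge\sqrt\omega\,\tau$ all its margins exceed $2$. By Lemma B.1 and continuous dependence, the margins of (2) exceed $1$ at this time for all large $R$. This proves the first claim. Fatou's lemma gives $Q_k\ge\gamma(\sqrt\omega B_k)$.

Suppose the norms are equal. Then $\kappa_j=0$, and $y(s)=\xi(s)+su_k$ solves
$$y'=\sum_jw_ju_j,\qquad w_j\propto\pi_je^{s\,y\cdot u_j}.$$
This equation involves neither $k$ nor $\omega$. The difference $y(s)-su_k$ is bounded for at most one $k$, so the basins are disjoint. Proposition 3.4 gives $\gamma(B_k)\ge\pi_k$, and summing over $k$ forces equality. The basins thus cover $\mathbb R^d$ up to a null set, so $\sum_k\gamma(\sqrt\omega B_k)=1$. Since $\sum_kQ_k^R\le1$, the lower bounds are limits. ∎

### B.3 Proof of Theorem 3.6

We use the following extension of Gromov's waist inequality.

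**Waist theorem** (Karasev & Volovikov, 2013, Theorem 1.1). *Let $f:S^N\to M$ be a continuous map to a manifold of dimension $q<N$. There is $z\in M$ such that, for every $\varepsilon>0$, the $\varepsilon$-neighborhood of $f^{-1}(z)$ has at least the spherical measure of the $\varepsilon$-neighborhood of an equatorial $S^{N-q}$.*

Let $Z'$ denote a standard Gaussian vector in $\mathbb R^{d-1}$.

**Lemma B.2 (A heavy ray).** *Let $\Gamma:\mathbb R^d\to\mathbb R^d\setminus\{0\}$ be 1-Lipschitz. There is a unit vector $e$ such that, for all $\rho>0$,*
$$\mathbb P\big(\operatorname{dist}(\Gamma(Z),\mathbb R_+e)\le\rho\big)\ \ge\ \mathbb P(|Z'|\le\rho).$$

*Proof.* For $N>d$, define $P_N:S^N\to\mathbb R^d$ by $P_N(\theta)=\sqrt N(\theta_1,\dots,\theta_d)$. This map is $\sqrt N$-Lipschitz. For uniform $\theta$, $P_N(\theta)$ converges in law to $Z$.

Apply the waist theorem to
$$f_N=\frac{\Gamma\circ P_N}{|\Gamma\circ P_N|}:S^N\to S^{d-1},$$
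and call the resulting point $e_N$. If $\theta$ is within $\rho/\sqrt N$ of $f_N^{-1}(e_N)$, then $\Gamma(P_N\theta)$ is within $\rho$ of $\mathbb R_+e_N$. For large $N$, therefore,
$$\mathbb P\big(\operatorname{dist}(\Gamma(P_N\theta),\mathbb R_+e_N)\le\rho\big)\ \ge\ \mathbb P\Big(\sum_{i<d}\theta_i^2<\sin^2\frac{\rho}{\sqrt N}\Big)\ \longrightarrow\ \mathbb P(|Z'|\le\rho).$$
The points $e_N$ do not depend on $\rho$. Pass to a subsequence along which $e_N\to e$. The set of pairs $(x,e')\in\mathbb R^d\times S^{d-1}$ with $\operatorname{dist}(\Gamma(x),\mathbb R_+e')\le\rho$ is closed, so the portmanteau theorem completes the proof. ∎

**Proof Sketch of Theorem 3.6.** We cap the coordinate along the heavy ray at a level $h$. Lemma B.2 controls the norm after capping, and $m\le\gamma$ controls the cost of removing the cap. Both estimates are exact for a half-space. If the image contains the origin, we first cut the source space through its preimage.

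*Proof.*

*Step 1: capping.* Write $r(y)=f(|y|^2)$ with $f$ bounded and nonincreasing. Fix $h\ge0$ and a unit vector $e$, and decompose $y=xe+\zeta$ with $\zeta\perp e$. Define
$$\Pi y=\min(x,h)\,e+\zeta,\qquad H_h=\{x>h\},\qquad c_h=\mathbb E f(h^2+|Z'|^2).$$
Checking the cases $x\ge0$ and $x<0$ gives
$$|\Pi y|\le|y|,\qquad |\Pi y|^2\le h^2+\operatorname{dist}(y,\mathbb R_+e)^2.\tag{6}$$
The function $r\circ\Pi-r$ is nonnegative and vanishes outside $H_h$. Since $m\le\gamma$,
$$\int(r\circ\Pi-r)\,dm\ \le\ \int_{H_h}(r\circ\Pi-r)\,d\gamma=\Phi(-h)\,c_h-\int_{H_h}r\,d\gamma.\tag{7}$$
Consequently, whenever $e$ can be chosen so that
$$\mathbb E\,r(\Pi G(Z))\ge c_h,\tag{8}$$
we obtain
$$\int r\,dm\ \ge\ \int_{H_h}r\,d\gamma+\big(p-\Phi(-h)\big)c_h.\tag{9}$$
For $r=r_\omega$, the terms on the right are
$$\int_{H_h}r_\omega\,d\gamma=\Phi(-\sqrt\omega\,h),\qquad c_h=\sqrt\omega\,e^{-(\omega-1)h^2/2}.$$
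In this case $c_h\le1$ for $h\ge h_\omega$, with equality at $h=h_\omega$.

*Step 2: the image omits the origin.* Choose $e$ by applying Lemma B.2 to $G$. The second inequality in (6) then gives (8) for every $r$ and every $h\ge0$.

Taking $h=0$ and $r=r_\lambda$ in (9) gives $1\ge\frac12+(p-\frac12)\sqrt\lambda$ for all $\lambda>1$. Hence $p\le1/2$, and $h=-\Phi^{-1}(p)$ is an admissible level. At this level, (9) is part (a).

*Step 3: the image contains the origin.* Let $r=r_\omega$ and $h\ge h_\omega$. We show that (8) still holds. After rotating the source space, we may assume $G(Ae_1)=0$ with $A\ge0$. We treat the events $Z_1<A$ and $Z_1\ge A$ separately.

For the first event, put $\beta=\Phi(A)$ and
$$g(x)=\Phi^{-1}(\beta\Phi(x)),\qquad S(\xi)=(g(\xi_1),\xi_2,\dots,\xi_d).$$
The function $J=\varphi_1\circ\Phi^{-1}$ is concave, since $J''=-1/J$, and $J(0)=0$. Thus
$$0<g'(x)=\frac{\beta J(\Phi(x))}{J(\beta\Phi(x))}\le1.$$
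So $S$ is 1-Lipschitz, takes values in $\{\xi_1<A\}$, and sends $\gamma$ to its conditioning on that set. Since $G$ is injective, $G\circ S$ omits the origin. Choose $e$ by applying Lemma B.2 to $G\circ S$. By (6),
$$\mathbb E\big[r_\omega(\Pi G(Z))\mid Z_1<A\big]\ge c_h.$$

For the second event, use $|\Pi G(Z)|\le|G(Z)|\le|Z-Ae_1|$. Integrating out $Z_2,\dots,Z_d$ gives
$$\mathbb E\big[r_\omega(\Pi G(Z))\mid Z_1\ge A\big]\ \ge\ \sqrt\omega\;\mathbb E\,e^{-(\omega-1)U^2/2},$$
where $U$ has density proportional to $e^{-Au}\varphi_1(u)$ on $u>0$. The factor $e^{-Au}$ is nonincreasing, so $U$ is stochastically smaller than $|Z_1|$. The right side is therefore at least $\sqrt\omega\cdot\omega^{-1/2}=1\ge c_h$. Averaging over the two events proves (8).

*Step 4: conclusion.* By Steps 2 and 3, inequality (9) always holds for $r=r_\omega$ and $h\ge h_\omega$. The choice $h=h_\omega$ gives $\int r_\omega\,dm\ge p-\delta_\omega$. If $p\le p_\omega$, the choice $h=-\Phi^{-1}(p)\ge h_\omega$ gives $\int r_\omega\,dm\ge\Psi_\omega(p)$. This proves (b).

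Equality with $\Psi_\omega(p)$ requires equality in (7) at $h=-\Phi^{-1}(p)$. The integrand there is strictly positive on $H_h$, so $m=\gamma$ on $H_h$. Since $\gamma(H_h)=p$ is the total mass of $m$, we conclude that $m=\gamma|_{H_h}$. ∎

### B.4 Proof of Theorem 3.2

*Proof.* Take $G$ from Proposition 3.4 and put $m=\pi_kG_\#\gamma$. This measure is carried by $B_k$ and dominated by $\gamma$. By Proposition 3.5,
$$Q_k\ \ge\ \int_{B_k}r_\omega\,d\gamma\ \ge\ \int r_\omega\,dm.$$
If $k$ does not capture the zero seed, the same proposition shows that $0\notin B_k=G(\mathbb R^d)$. Parts (a) and (b) now follow from Theorem 3.6.

For (c), first let $K=2$. The basins are open and connected by Proposition 3.4. By (1), they are invariant under translations orthogonal to $u_2-u_1$. They are also disjoint, and together they have full measure. Hence they are half-spaces, of measures $\pi_1$ and $\pi_2$. Proposition 3.5 gives $Q_k=\Psi_\omega(\pi_k)$.

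For general $K$, let the other $u_j$ approach a common unit vector different from $u_k$. Equation (1) tends to a two-mode equation, whose basin for mode $k$ is a half-space $H$ of measure $\pi_k$. By Step 3 of B.1, each point of $H$ eventually lies in $B_k$, so $\gamma(H\setminus B_k)\to0$. Since $\gamma(B_k)=\gamma(H)$, also $\gamma(B_k\setminus H)\to0$. As $r_\omega$ is bounded, $Q_k=\int_{B_k}r_\omega\,d\gamma\to\Psi_\omega(\pi_k)$. ∎

### B.5 Proof of Theorem 3.3

*Proof.* By Lemma B.1, the sampler is exactly (1), started from $\mathcal N(0,I/\omega)$ and stopped at $s=\sqrt\omega R$. The weight $w_k$ at that time is the posterior probability of component $k$ at the output. Put $m=\pi_k(G_s)_\#\gamma$. By (3), $m\le\gamma$ and
$$\mathbb E\,w_k(x_0)=\int w_k(s,T_sy)\,r_\omega(y)\,d\gamma(y)\ \ge\ \int r_\omega\,dm.$$
The map $G_s$ is injective and 1-Lipschitz, so Theorem 3.6(b) gives both bounds. ∎
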